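# The step size $h^{1/3}$ in the broken Sobolev space iteration and its optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the step size $h^{1/2}$ of Bartels' broken Sobolev space iteration for total variation minimization can be enlarged. On planar quasi-uniform triangulations without long, nearly straight mesh lines, the discrete minimizers satisfy $\|\nabla u_h\|^2\le Ch^{-2/3}$ for all bounded data. Such triangulations arise from any quasi-uniform ones by a small displacement of the vertices. On them, the step size $h^{1/3}$ leads to a mesh-independent convergence estimate. No quasi-uniform triangulation and no fixed, stable primal metric permits a step size of larger order in this estimate. In three dimensions the upper bounds require a mild growth condition on $\|u_h\|_{L^\infty}$.

*Key words and phrases.* Total variation, primal-dual method, finite elements, step size, lower bounds.

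## 1. Introduction

Primal-dual iterations [CP11] are standard solvers for the model of [ROF92], which asks for the minimizer $u\in BV(\Omega)\cap L^2(\Omega)$ of

$$I(u)=|Du|(\Omega)+\frac\alpha2\|u-g\|^2 .$$

Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded polyhedral Lipschitz domain, $\alpha>0$ is fixed, $g$ is bounded, and $\|\cdot\|$ is the $L^2$ norm. To compute the $P1$ finite element minimizer $u_h$, Bartels [Bar16] equips the primal variable with the inner product

$$(v,w)_{h,s}=(v,w)+\big(h_{\mathcal T}^{(1-s)/s}\nabla v,\nabla w\big),$$

where $h_{\mathcal T}$ is the local mesh size. On quasi-uniform triangulations this allows step sizes $\tau\sim h^{(1-s)/(2s)}$. For zero initial values he obtains

$$\tau\sum_{n\ge0}\|u_h^n-u_h\|^2\le C\big(1+\|u_h\|_{h,s}^2\big).\tag{1.1}$$

If the $u_h$ are uniformly bounded, a discrete interpolation inequality gives $\|\nabla u_h\|^2\le Ch^{-1}$. This singles out $s=1/2$ and $\tau\sim h^{1/2}$.

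The interpolation inequality is sharp for functions that jump within one layer of elements. We show that minimizers can do this only in special situations. The motivating heuristic is as follows. Across a side that is not tangent to the level sets, the gradient of a $P1$ function cannot change its length without changing its direction. A transition layer of width $w$ then costs about $(h/w)^2$ in total variation and $w$ in fidelity, which suggests $w\sim h^{2/3}$. Our results, all for quasi-uniform triangulations, are the following.

(i) On *unaligned* triangulations (Definition 2.1) we have $\|\nabla u_h\|^2\le Ch^{-2/3}$ for all bounded data. For $d=3$ we assume $\|u_h\|_{L^\infty}=O(h^{-1/3})$, while $d=2$ needs no such assumption. The exponent is attained whenever $u$ has a jump. Every triangulation becomes unaligned after moving its vertices by a small fixed fraction of $h$.

(ii) In the setting of (i), the left-hand side of (1.1) is bounded independently of $h$ for $s=3/5$ and $\tau\sim h^{1/3}$.

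(iii) On every triangulation, and for every stable primal inner product chosen independently of $g$, there is a bounded datum for which the left-hand side of (1.1) is at least $c\tau^2h^{-2/3}$. Hence the order $h^{1/3}$ cannot be improved.

(iv) On the uniform triangulations of [Bar16], the choice $s=1/2$ is the limit for a straight edge along a mesh line. For the disc used in the experiments there, taken without noise, one can use $s=9/16$ and $\tau\sim h^{7/18}$.

By (ii), all but $O(h^{-1/3}\varepsilon^{-2})$ iterates lie within distance $\varepsilon$ of $u_h$. The known step counts for this accuracy are $O(h^{-1/2}\varepsilon^{-2})$ from [Bar16], $O(h^{-1}\varepsilon^{-1})$ for the accelerated scheme of [CP11], and $O(\varepsilon^{-3})$ for the $H^1$-preconditioned scheme of [JLLO19]. The new bound is smaller than all three if $h^{2/3}\ll\varepsilon\ll h^{1/3}$. The lower bound (iii) concerns the sum in (1.1), with a fixed step size and the $L^2$ metric for the dual variable. It does not cover variable steps or Newton methods such as [BK26].

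That discretizations of the total variation blur oblique edges is well known; see [CP21]. The result closest to (i) that we know is [CC23], where an energy error of order $h^{2/3}$ is derived for isotropic finite differences and one diagonal edge. We use an energy estimate of the same order as a tool and include its proof. Our main point is the regularity estimate for $u_h$ with arbitrary bounded data, which an error estimate alone does not imply.

Section 2 contains the mesh condition and auxiliary estimates. The gradient bounds are proved in Section 3 and applied to the iteration in Section 4. Section 5 treats uniform triangulations.

## 2. Preliminaries

**2.1. Finite element discretization.** Throughout, $\|g\|_{L^\infty}\le M$, and $\mathcal T_h$ is a conforming triangulation of $\Omega$ whose elements have diameter at most $h$ and contain a ball of radius $c_0h$. Constants $c,C>0$ depend only on $\Omega,\alpha,M,c_0$ and, where it occurs, the number $K$ below. We assume that $h$ is small in terms of the same quantities.

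Let $\mathcal S^1(\mathcal T_h)$ be the space of continuous, elementwise affine functions, $\mathcal I_h$ the nodal interpolation operator, and $u_h$ the minimizer of $I$ in $\mathcal S^1(\mathcal T_h)$. We have $\|u\|_{L^\infty}\le M$ and $I(u)\le I(u_h)\le I(0)\le C$. Moreover, $\frac\alpha2\|v-u\|^2\le I(v)-I(u)$ for all $v$. The fidelity term $F(v)=\frac\alpha2\|v-g\|^2$ satisfies

$$|F(v)-F(w)|\le2\alpha M\|v-w\|_{L^1}\qquad\text{if }|v|,|w|\le M.\tag{2.1}$$

We say that $z\in H(\operatorname{div};\Omega)$ *calibrates* a function $u$ if $|z|\le1$, $z\cdot n=0$ on $\partial\Omega$, $\operatorname{div}z=\alpha(u-g)$, and $-(u,\operatorname{div}z)=|Du|(\Omega)$. In this case $u$ is the minimizer, and expanding the square gives, for Lipschitz functions $v$,

$$I(v)-I(u)=\int_\Omega\big(|\nabla v|-z\cdot\nabla v\big)\,dx+\frac\alpha2\|v-u\|^2.\tag{2.2}$$

For a side $S$, let $n_S$ be a unit normal, $\omega_S$ the union of the elements containing $S$, and $[\nabla v_h]_S$ the jump of the gradient. On boundary sides the jump is the gradient itself. We set

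$$\mathcal J(v_h)=\sum_S|S|\,|[\nabla v_h]_S|$$

and note that

$$h|S|\,|[\nabla v_h]_S|\le C\int_{\omega_S}|\nabla v_h|\,dx.\tag{2.3}$$

For a unit vector $\nu$, let $P_\nu$ be the orthogonal projection onto $\nu^\perp$. Jumps across interior sides are parallel to $n_S$, so that

$$|P_\nu[\nabla v_h]_S|=|P_\nu n_S|\,|[\nabla v_h]_S|.\tag{2.4}$$

**2.2. Unaligned triangulations.** The following condition says that one can always walk around the sides that are nearly orthogonal to a given direction.

**Definition 2.1.** Let $K\ge2$. The triangulation $\mathcal T_h$ is *$K$-unaligned* if for every unit vector $\nu$ and every side $S$ with $\operatorname{dist}(S,\partial\Omega)\ge Kh$ there are elements $T_1,\dots,T_\ell$, $\ell\le K$, with the following properties: $S=T_1\cap T_\ell$, and for $1\le j<\ell$ the set $S_j=T_j\cap T_{j+1}$ is a side with $|P_\nu n_{S_j}|\ge1/K$.

A *ridge* is a vertex if $d=2$ and an edge if $d=3$. It suffices to exclude straight angles in the following sense.

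> There is $\kappa>0$ such that any two distinct sides with a common ridge and with only interior vertices satisfy $|P_{n_S}n_{S'}|\ge\kappa$.

Indeed, the sine of the angle between two lines obeys the triangle inequality. Hence at most one side around a ridge of $S$ has $|P_\nu n|<\kappa/2$. If that side is $S$, we walk around the ridge. Otherwise we cross $S$ directly. The resulting $K$ depends only on $\kappa$ and $c_0$.

The next construction follows an idea used for removing slivers [ELM+00].

**Lemma 2.1** (Perturbation). *For every sufficiently small $\delta>0$ there is $K=K(\delta,c_0)$ such that $\mathcal T_h$ can be made $K$-unaligned by moving each interior vertex by at most $\delta h$.*

*Proof.* For small $\delta$, any such displacement yields a triangulation of $\Omega$ that satisfies our assumptions with $2h$ and $c_0/4$ in place of $h$ and $c_0$.

We move the interior vertices one after another. When $y$ is treated, consider the affine hulls of all sets of at most $d$ previously moved vertices whose original distance to $y$ was at most $2h$. Their number is bounded in terms of $c_0$. Their $\gamma\delta h$-neighborhoods therefore do not cover $B_{\delta h}(y)$ if $\gamma=\gamma(c_0)$ is small. We move $y$ to an uncovered point of this ball.

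Two distinct sides with a common ridge have $d+1$ vertices, with original mutual distances at most $2h$. Suppose that all of them are interior. Taking them in the order of treatment shows that they now span a simplex of volume at least $(\gamma\delta h)^d/d!$. Its diameter is at most $4h$, so $|P_{n_S}n_{S'}|\ge\kappa(\delta,c_0)>0$. □

**2.3. Regularization.** Let $\Omega_t=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge t\}$. There is a field $X\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that, for small $t>0$, the diffeomorphism $\Phi_t(x)=x+tX(x)$ maps $\overline\Omega$ into $\Omega_{4t}$; see [EG16, Sect. 2].

Fix $\rho\in C_c^\infty(B_1)$, positive on $\overline{B}_{1/2}$, such that $\eta=\rho^2$ has integral one. For any kernel $k$ write $k_t=t^{-d}k(\cdot/t)$. As in [EG16], we set $R_tv=(\eta_t*v)\circ\Phi_t$. For $v\in BV(\Omega)\cap L^\infty(\Omega)$ we have $\|R_tv\|_{L^\infty}\le\|v\|_{L^\infty}$ and

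$$\nabla R_tv=D\Phi_t^\top\,(\eta_t*Dv)\circ\Phi_t,\qquad\|R_tv-v\|_{L^1}\le Ct\,|Dv|(\Omega).\tag{2.5}$$

For smooth $v$, the last bound follows by integrating $\nabla v$ along the segments $s\mapsto\Phi_s(x)-sy$, with $0\le s\le t$ and $|y|\le1$, which lie in $\Omega$. The general case follows by approximation.

**Lemma 2.2** (Energy error). *We have $I(u_h)-I(u)\le Ch^{2/3}$ and $\|u-u_h\|\le Ch^{1/3}$.*

*Proof.* We may assume $Du\ne0$. Let $\epsilon=h^{2/3}$, so that $h^2/\epsilon^2=\epsilon$. Put $v=R_\epsilon u$ and $e=\mathcal I_hv-v$. With $\psi(y)=\exp(-|y|)$ and $k=\eta+\epsilon\psi$, define the positive Lipschitz functions

$$m=(1+C_1\epsilon)\,(k_\epsilon*|Du|)\circ\Phi_\epsilon,\qquad\mu=(\psi_\epsilon*|Du|)\circ\Phi_\epsilon .$$

By (2.5) we can choose $C_1$ so that $|\nabla v|\le m$. We have $m\le C\mu$ and

$$\int_\Omega m\,dx\le|Du|(\Omega)+C\epsilon,\qquad\int_\Omega\mu\,dx\le C,\qquad\int_{\partial\Omega}\mu\,ds\le C\epsilon^{-1}.$$

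The last bound holds because $|\Phi_\epsilon(x)-x|\le C\epsilon$ and $\partial\Omega$ lies in finitely many hyperplanes.

Let $|y-y'|\le2h/\epsilon=2\epsilon^{1/2}$. Then $|\rho(y')|$ is at most $C(|\rho(y)|+\epsilon^{1/2})$, and it vanishes unless $|y|\le2$. Since also $|\nabla\psi|\le\psi$, we obtain

$$\eta(y')+|\nabla\eta(y')|+|\nabla k(y)|\le C\big(k(y)\psi(y)\big)^{1/2}.$$

Differentiating (2.5) and using the Cauchy–Schwarz inequality gives, for $x\in T\in\mathcal T_h$,

$$\|D^2v\|_{L^\infty(T)}+|\nabla m(x)|\le C\epsilon^{-1}\big(m(x)\mu(x)\big)^{1/2}.$$

With $q=\nabla v/m$ we thus have, almost everywhere,

$$|e|+h|\nabla e|\le Ch^2\epsilon^{-1}(m\mu)^{1/2},\qquad|q|\le1,\qquad|\operatorname{div}q|\le C\epsilon^{-1}(\mu/m)^{1/2}.$$

Young's inequality yields

$$|\nabla\mathcal I_hv|\le\frac m2+\frac{|\nabla v+\nabla e|^2}{2m}\le m+q\cdot\nabla e+\frac{|\nabla e|^2}{2m}.$$

We integrate over $\Omega$ and treat the middle term by parts:

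$$\int_\Omega|\nabla\mathcal I_hv|\,dx\le\int_\Omega m\,dx+C\frac{h^2}{\epsilon^2}\int_\Omega\mu\,dx+C\frac{h^2}{\epsilon}\int_{\partial\Omega}\mu\,ds\le|Du|(\Omega)+C\epsilon.$$

Moreover, $|\mathcal I_hv|\le M$ and $\|\mathcal I_hv-u\|_{L^1}\le C\epsilon$. Hence (2.1) gives $I(u_h)\le I(\mathcal I_hv)\le I(u)+C\epsilon$. The $L^2$ estimate follows from strong convexity. □

**2.4. Translations.** Let $f\in L^2(\Omega)$, $v\in H^1(\Omega)$, $U\Subset\Omega$, and let $\xi$ be a unit vector. For $0<t<\operatorname{dist}(U,\partial\Omega)$, the triangle inequality gives

$$\|f(\cdot+t\xi)-f\|_{L^2(U)}\le2\|f-v\|+t\|\nabla v\|.\tag{2.6}$$

## 3. Gradient bounds for discrete minimizers

We use the following hypothesis, which is weaker than the uniform bound assumed in [Bar16, Remark 3.1]:

$$d=2,\qquad\text{or}\qquad d=3\ \text{ and }\ \|u_h\|_{L^\infty}\le Mh^{-1/3}.\tag{A}$$

No discrete maximum principle is needed, because the part of $u_h$ outside $[-M,M]$ has small variation.

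**Lemma 3.1** (Truncation). *The function $w=\max\{-M,\min\{M,u_h\}\}$ satisfies*

$$I(w)-I(u)+\|\nabla(u_h-w)\|_{L^1}\le Ch^{2/3}.\tag{3.1}$$

*If* (A) *holds, then*

$$\|\nabla u_h\|^2\le M\mathcal J(u_h)+Ch^{-2/3}.\tag{3.2}$$

*Proof.* Almost everywhere we have $|\nabla u_h|=|\nabla w|+|\nabla(u_h-w)|$ and $|w-g|\le|u_h-g|$. Thus (3.1) follows from Lemma 2.2. Note that both $I(w)-I(u)$ and the $L^1$ norm in (3.1) are nonnegative.

We claim that $\|\nabla u_h\|_{L^\infty}\le Ch^{-4/3}$. For $d=3$ this is an inverse estimate. For $d=2$, let $a=\nabla u_h|_T\ne0$. The set $T\cap\{|u_h|<M\}$ has diameter at most $h$ and lies in a strip of width $2M/|a|$. Hence $\int_T|\nabla w|\,dx\le2Mh$. By (3.1) we get $|T||a|\le2Mh+Ch^{2/3}$, which proves the claim.

An elementwise integration by parts gives $(\nabla u_h,\nabla w)\le M\mathcal J(u_h)$. By the claim and (3.1), we also have $(\nabla u_h,\nabla(u_h-w))\le Ch^{-4/3}h^{2/3}$. Adding the two bounds proves (3.2). □

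The next lemma shows that nearby gradients of $u_h$ are almost parallel on average. On $\Omega_{4t}$ we define

$$A_t=\eta_t*|\nabla u_h|,\qquad G_t=A_t-|\eta_t*\nabla u_h|\ge0.$$

**Lemma 3.2** (Parallel gradients). *For small $t>0$ we have*

$$\int_{\Omega\setminus\Omega_{3t}}|\nabla u_h|\,dx+\int_{\Omega_{4t}}G_t\,dx\le C(h^{2/3}+t).$$

*Proof.* We compare $u$ with $R_tw$. By (2.5), a change of variables, and (2.1),

$$I(u)\le I(R_tw)\le\int_{\Omega_{4t}}|\eta_t*\nabla w|\,dx+F(w)+Ct.$$

Together with (3.1), this shows

$$\int_\Omega|\nabla w|\,dx-\int_{\Omega_{4t}}|\eta_t*\nabla w|\,dx\le C(h^{2/3}+t).$$

By (3.1) again, the same inequality holds with $u_h$ in place of $w$. It remains to note that $\int_{\Omega_{4t}}A_t\,dx\le\int_{\Omega_{3t}}|\nabla u_h|\,dx$. □

On an unaligned triangulation, almost parallel gradients are almost equal.

**Proposition 3.1** (Discrete second derivatives). *If $\mathcal T_h$ is $K$-unaligned, then $\mathcal J(u_h)\le Ch^{-2/3}$. This holds for $d=2,3$ without* (A).

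*Proof.* Let $t=2Kh$, let $S$ be a side with $\omega_S\subset\Omega_{4t}$, and fix $x\in\omega_S$. Choose a unit vector $\nu$ with

$$\nu\cdot(\eta_t*\nabla u_h)(x)=|\eta_t*\nabla u_h|(x).$$

Every vector $a$ satisfies $|P_\nu a|^2\le2|a|(|a|-\nu\cdot a)$. The Cauchy–Schwarz inequality therefore gives

$$\int\eta_t(x-y)\,|P_\nu\nabla u_h(y)|\,dy\le\big(2A_t(x)G_t(x)\big)^{1/2}.$$

Let $T_1,\dots,T_\ell$ be the elements provided by Definition 2.1 for $S$ and $\nu$. They lie in $\overline B_{t/2}(x)$, where $\eta_t(x-\cdot)\ge ch^{-d}$. Using (2.4) we find

$$|[\nabla u_h]_S|\le\sum_{j<\ell}|[\nabla u_h]_{S_j}|\le2K\sum_{j\le\ell}\big|P_\nu\nabla u_h|_{T_j}\big|\le C\big(A_t(x)G_t(x)\big)^{1/2}.$$

We integrate over $x\in\omega_S$ and sum over all such sides. Every other side satisfies $\omega_S\cap\Omega_{6t}=\emptyset$, and for these we use (2.3). Altogether,

$$h\,\mathcal J(u_h)\le C\Big(\int_{\Omega_{4t}}A_t\,dx\Big)^{1/2}\Big(\int_{\Omega_{4t}}G_t\,dx\Big)^{1/2}+C\int_{\Omega\setminus\Omega_{6t}}|\nabla u_h|\,dx.$$

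The integral of $A_t$ is at most $I(u_h)\le C$. By Lemma 3.2, applied with $t$ and with $2t$, the other two integrals are at most $Ch^{2/3}$. Hence $h\,\mathcal J(u_h)\le Ch^{1/3}$. □

**Theorem 3.1** (Sharp gradient bound).

*(i) If $\mathcal T_h$ is $K$-unaligned and* (A) *holds, then $\|\nabla u_h\|^2\le Ch^{-2/3}$.*

*(ii) Suppose that the jump set $J_u$ of $u$ has positive $(d-1)$-dimensional measure. Then there is $c_g>0$ such that $\|\nabla u_h\|^2\ge c_gh^{-2/3}$ for all sufficiently small $h$, whether or not $\mathcal T_h$ is unaligned.*

*Proof.* Part (i) combines (3.2) with Proposition 3.1.

For (ii), choose a ball $U\Subset\Omega$ and a unit vector $\xi$ such that the projection of $J_u\cap U$ onto $\xi^\perp$ has positive measure. This is possible because $J_u$ is rectifiable. By the slicing theorem [AFP00, Thm. 3.108], on almost every line parallel to $\xi$ that meets $J_u\cap U$, the restriction of $u$ has bounded variation and a jump in $U$. On such a line, the lower limit of $t^{-1}\int|u(\cdot+t\xi)-u|^2$ as $t\to0$ is at least the square of the jump. Fatou's lemma yields $\beta>0$ with $\|u(\cdot+t\xi)-u\|_{L^2(U)}\ge\beta t^{1/2}$ for all small $t$. By (2.6),

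$$\beta t^{1/2}\le2\|u-u_h\|+t\|\nabla u_h\|.\tag{3.3}$$

The assertion follows from Lemma 2.2 on taking $t=Lh^{2/3}$ with a large fixed $L$. □

**Remarks 3.1.** (i) Under the assumptions of both parts of the theorem, $\|u_h\|_{h,s}$ stays bounded as $h\to0$ if and only if $s\le3/5$.

(ii) The additional regularity has a price. Under the same assumptions, (3.3) with $t=Lh^{2/3}$ and small $L$ shows that $\|u-u_h\|$ is at least of order $h^{1/3}$.

## 4. Step sizes for the primal-dual method

Let $\langle\cdot,\cdot\rangle$ be any inner product on $\mathcal S^1(\mathcal T_h)$, with norm $\|\cdot\|_*$, and let $\Pi(q)=q/\max\{1,|q|\}$. For $\langle\cdot,\cdot\rangle=(\cdot,\cdot)_{h,s}$, the following scheme is the one analyzed in [Bar16].

**Algorithm 1** (Primal-dual iteration). *Given $\tau>0$, $u_h^0\in\mathcal S^1(\mathcal T_h)$, and an elementwise constant field $p_h^0$, put $u_h^{-1}=u_h^0$. For $n=1,2,\dots$:*

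*(1) Set $p_h^n=\Pi\big(p_h^{n-1}+\tau\nabla(2u_h^{n-1}-u_h^{n-2})\big)$.*

*(2) Find $u_h^n\in\mathcal S^1(\mathcal T_h)$ such that, for all $v_h\in\mathcal S^1(\mathcal T_h)$,*

$$\langle u_h^n-u_h^{n-1},v_h\rangle+\tau(p_h^n,\nabla v_h)+\alpha\tau(u_h^n-g,v_h)=0.$$

By [Bar16, Lemma 2.1] there is $p_h$ with $|p_h|\le1$ such that $(u_h,p_h)$ is a fixed point. We call the inner product and the step size *stable* if

$$\tau\|\nabla v_h\|\le\|v_h\|_*\qquad\text{for all }v_h\in\mathcal S^1(\mathcal T_h).\tag{4.1}$$

This is the step size condition of [Bar16], relaxed by a factor of two. The next lemma is the standard estimate of [CP11, Bar16], extended to two different data.

**Lemma 4.1** (Stability). *Assume* (4.1). *Let $e^n$ and $r^n$ be the differences of the primal and of the dual iterates for two data $g$ and $\hat g$. Then*

$$\|e^N\|_*^2+\alpha\tau\sum_{n=1}^N\|e^n\|^2\le\|e^0\|_*^2+\|r^0\|^2+\alpha\tau N\|g-\hat g\|^2.$$

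*Proof.* Put $a^n=e^n-e^{n-1}$ and $b^n=r^n-r^{n-1}$, so that $a^0=0$. Since $\Pi$ is firmly nonexpansive, Step (1) gives

$$(b^n,r^n)\le\tau\big(r^n,\nabla(e^n-a^n+a^{n-1})\big).$$

We add the difference of the two equations in Step (2), tested with $e^n$, and apply Young's inequality:

$$\langle a^n,e^n\rangle+(b^n,r^n)+\frac{\alpha\tau}2\|e^n\|^2\le\frac{\alpha\tau}2\|g-\hat g\|^2-\tau\big(r^n,\nabla(a^n-a^{n-1})\big).$$

Now sum over $n=1,\dots,N$. The first two terms add up to

$$\tfrac12\big(\|e^N\|_*^2+\|r^N\|^2-\|e^0\|_*^2-\|r^0\|^2\big)+\tfrac12\sum_{n=1}^N\big(\|a^n\|_*^2+\|b^n\|^2\big).$$

By summation by parts and (4.1), the last term adds up to

$$-\tau(r^N,\nabla a^N)+\tau\sum_{n=1}^N(b^n,\nabla a^{n-1})\le\tfrac12\|r^N\|^2+\tfrac12\sum_{n=1}^N\big(\|a^n\|_*^2+\|b^n\|^2\big).$$

Cancelling equal terms proves the lemma. □

For the iteration started from $u_h^0=0$ and $p_h^0=0$, we define the accumulated error

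$$\mathcal E_h(g)=\sum_{n\ge0}\|u_h^n-u_h\|^2.$$

**Theorem 4.1** (Improved step size). *Let $\mathcal T_h$ be $K$-unaligned and assume* (A). *For $1/3\le s\le1$, use the inner product $(\cdot,\cdot)_{h,s}$ and $\tau=\frac12h_{\min}^{(1-s)/(2s)}$, where $h_{\min}=\min h_{\mathcal T}$. Then*

$$\mathcal E_h(g)\le C\big(\tau^{-1}+\tau h^{-2/3}\big).$$

*In particular, $s=3/5$ and $\tau=\frac12h_{\min}^{1/3}$ give $\tau\mathcal E_h(g)\le C$ and $\mathcal E_h(g)\le Ch^{-1/3}$.*

*Proof.* Condition (4.1) holds by the choice of $\tau$. Comparing the iterates with the fixed point in Lemma 4.1 gives (1.1). By Theorem 3.1, we have $\|u_h\|_{h,s}^2\le C(1+\tau^2h^{-2/3})$. □

The converse holds for the iterates themselves, and not only for the right-hand side of (1.1). The proof is a two-point argument in the spirit of Le Cam's method in statistics. It shows that the iteration needs many steps to distinguish two nearby edges.

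**Theorem 4.2** (Lower bound). *There is $M_0=M_0(\Omega,\alpha)$ with the following property. For every triangulation as in Section 2.1, every inner product on $\mathcal S^1(\mathcal T_h)$, and every $\tau>0$ satisfying* (4.1),

$$\sup_{\|g\|_{L^\infty}\le M_0}\mathcal E_h(g)\ge c\,\tau h^{-2/3}.\tag{4.2}$$

*If in addition $\|\cdot\|\le\|\cdot\|_*$, then*

$$\sup_{\|g\|_{L^\infty}\le M_0}\mathcal E_h(g)\ge c\big(\tau^{-1}+\tau h^{-2/3}\big)\ge c\,h^{-1/3}.\tag{4.3}$$

*The constants do not depend on $\tau$ or on the inner product.*

*Proof.* After a translation we may assume $B_{3R}=B_{3R}(0)\Subset\Omega$. Choose $\zeta\in C_c^\infty(0,3R)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[R,2R]$, and put $z=-\zeta(|x|)x/|x|$. For $R\le a\le2R$, this field calibrates $\chi_{B_a}$ for the datum

$$g_a=\chi_{B_a}-\alpha^{-1}\operatorname{div}z.$$

These data are bounded by $M_0=1+\alpha^{-1}\|\operatorname{div}z\|_{L^\infty}$.

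Let $\delta=Lh^{2/3}$, with $L$ to be fixed, and take $g=g_R$ and $\hat g=g_{R+\delta}$. Both the data and the exact minimizers differ by

$$f=\chi_{B_{R+\delta}\setminus B_R},\qquad\|f\|^2\le C\delta.$$

Every point of this shell with $x_1\ge|x|/2$ leaves the shell when translated by $2\delta e_1$. Hence

$$\|f(\cdot+2\delta e_1)-f\|_{L^2(B_{2R})}\ge c_1\delta^{1/2}.$$

For $v=\hat u_h^n-u_h^n$, Lemma 4.1 and (4.1) give $\|\nabla v\|^2\le Cn\delta/\tau$. Inserting this into (2.6) and using Lemma 2.2 for both data, we obtain

$$c_1\delta^{1/2}\le2\|u_h^n-u_h\|+2\|\hat u_h^n-\hat u_h\|+C_2h^{1/3}+C_3\delta^{1/2}\big(n\delta^2/\tau\big)^{1/2}.$$

We fix $L$ so that $C_2h^{1/3}\le c_1\delta^{1/2}/3$. The last term obeys the same bound for $0\le n\le c_2\tau\delta^{-2}$, where $c_2=(c_1/(3C_3))^2$. For each of these indices, one of the two iteration errors is at least $c_1\delta^{1/2}/12$. There are at least $c_2\tau\delta^{-2}$ such indices. Therefore $\mathcal E_h(g)+\mathcal E_h(\hat g)\ge c\tau/\delta$, which proves (4.2).

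For (4.3), take $g=1$, so that $u_h=1$. The iterates for $\hat g=0$ vanish, and Lemma 4.1 gives $\|u_h^n\|^2\le\alpha\tau n|\Omega|$. Thus $\|u_h^n-u_h\|^2\ge|\Omega|/4$ for $0\le n\le1/(4\alpha\tau)$. It follows that $\mathcal E_h(1)\ge c/\tau$, which together with (4.2) proves (4.3). □

**Remark 4.1.** By (4.2), an estimate $\tau\mathcal E_h(g)\le C$ for all $\|g\|_{L^\infty}\le M_0$ forces $\tau\le Ch^{1/3}$, whatever the stable inner product. On planar unaligned triangulations, Theorems 4.1 and 4.2 determine the worst case of $\mathcal E_h$ up to constants for every $s\in[1/3,1]$. Its order is $h^{-1/2}$ for $s=1/2$ and $h^{-2/3}$ for $s=1$. The minimal order $h^{-1/3}$ is attained only for $s=3/5$.

## 5. Examples on uniform triangulations

As in the experiments of [Bar16], let $\Omega=(-1,1)^2$ and $\alpha=10$, and let $\mathcal T_h$ consist of halved squares with $h=\sqrt2\,2^{-\ell}$. These triangulations contain straight mesh lines, and the first example shows that the mesh condition in Theorem 3.1(i) cannot be omitted.

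**Example 5.1** (Aligned edge). For $g=\operatorname{sign}x_1$, the field $z=(1-|x_1|)e_1$ calibrates $u=\frac9{10}g$. The finite element function $\frac9{10}\max\{-1,\min\{1,2^\ell x_1\}\}$ has the same total variation as $u$, and its $L^1$ distance to $u$ is $O(h)$. Hence $\|u-u_h\|^2\le Ch$. Now (3.3), with $t$ a large multiple of $h$, gives $\|\nabla u_h\|^2\ge ch^{-1}$. So $\|u_h\|_{h,s}$ is unbounded for $s>1/2$.

A circle is tangent to the mesh directions at only finitely many points, and part of the improvement survives.

**Proposition 5.1** (Disc). *For $g=\chi_{B_{1/2}}$ we have $\|\nabla u_h\|^2\le Ch^{-7/9}$. Consequently, $s=9/16$ and $\tau=\frac12h^{7/18}$ give $\tau\mathcal E_h(g)\le C$.*

*Proof.* *Step 1: a calibration.* We use polar coordinates $(r,\theta)$ and set $\lambda=4\pi/(16-\pi)<1$. Let $H$ be the $\pi/2$-periodic extension of $\tan\theta-4\theta/\pi$ from $[-\pi/4,\pi/4]$. Then $|H|\le1/10$, and the boundary $\partial\Omega$ is given by $r^2=4/\pi+H'(\theta)\in[1,2]$.

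Let $\zeta(r)$ be $0$ for $r\le3/4$, $1$ for $r\ge1$, and affine in between. Define $z=-2x$ for $r\le1/2$, and for $r>1/2$

$$z=-\frac\lambda{2r}\Big(\frac4\pi-r^2+\zeta(r)H'(\theta)\Big)e_r+\frac\lambda2\zeta'(r)H(\theta)\,e_\theta.$$

The radial component is continuous, and $z$ vanishes almost everywhere on $\partial\Omega$. We have $\operatorname{div}z=-4$ in the disc and $\operatorname{div}z=\lambda$ outside. For $r\ge3/4$ we have $|z|^2\le(23/24)^2+(1/5)^2<1$. For $1/2\le r\le3/4$, the function $|z|$ decreases from $1$ with slope at most $-\lambda/2$.

Thus $z$ calibrates the function $u$ that equals $3/5$ in the disc and $\lambda/10$ outside. Moreover,

$$|z|\le1-c\,|r-\tfrac12|,\qquad|z+2x|\le C\,|r-\tfrac12|.$$

Write $a\wedge b=a_1b_2-a_2b_1$. Every vector $a$ satisfies $|a\wedge z|^2\le2|a|(|a|-z\cdot a)$ and $|a|-z\cdot a\ge(1-|z|)|a|$. Therefore (2.2) and Lemma 2.2 imply

$$\int_\Omega\Big(|r-\tfrac12|\,|\nabla u_h|+\frac{|\nabla u_h\wedge x|^2}{|\nabla u_h|}\Big)dx\le Ch^{2/3},\tag{5.1}$$

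where the quotient is zero if $\nabla u_h=0$.

*Step 2: the tangency points.* Let $B$ be a disc of radius $t$, and let $w$ be as in Lemma 3.1. The inequality $I(u)\le I(w\chi_{\Omega\setminus B})$ and (3.1) give

$$\int_{B\cap\Omega}|\nabla u_h|\,dx\le C(t+h^{2/3}).$$

Let $\sigma(x)$ be the distance from $x$ to the union of the three lines $\mathbb Rn_S$. The set $\{\sigma\le t\}$ is covered by $\{|r-\frac12|>t\}$ and six discs of radius $3t$. With (5.1) we obtain

$$\int_{\{\sigma\le t\}}|\nabla u_h|\,dx\le Ct\qquad\text{for }t\ge h^{1/3}.\tag{5.2}$$

For $t_0=h^{2/9}$, a dyadic decomposition then gives $\int_{\{\sigma\ge t_0\}}\sigma^{-2}|\nabla u_h|\,dx\le C/t_0$.

*Step 3: the jumps.* Let $S$ be an interior side whose midpoint satisfies $\sigma(x_S)\ge2t_0$. Since the jump is parallel to $n_S$, we have

$$\sigma(x_S)\,|[\nabla u_h]_S|\le|[\nabla u_h]_S\wedge x_S|.$$

It follows that

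$$h|S|\,|[\nabla u_h]_S|\le C\int_{\omega_S}\frac{|\nabla u_h\wedge x|+h|\nabla u_h|}{\sigma}\,dx.$$

By the Cauchy–Schwarz inequality, (5.1), and Step 2, the sum over these sides is at most $C(h^{1/3}t_0^{-1/2}+h/t_0)\le Ch^{2/9}$. The other interior sides contribute at most $Ct_0$, by (2.3) and (5.2). The boundary sides contribute at most $Ch^{2/3}$, by (2.3) and (5.1).

Hence $\mathcal J(u_h)\le Ch^{-7/9}$, and (3.2) proves the gradient bound. The last assertion follows from (1.1), because $(1-s)/s=7/9$ for $s=9/16$. □

**Remark 5.1.** We do not claim that the exponent $7/9$ is sharp. Proposition 5.1 and Theorem 3.1(ii) place the threshold of $s$ for the boundedness of $\|u_h\|_{h,s}$ in this example between $9/16$ and $3/5$. Its exact value remains open.
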